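\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\nn}{\nonumber}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{Lemma}{\textbf{Lemma}}
\allowdisplaybreaks[4]

\title{Finite-Time Error Bounds for Gradient TD Learning with Non-Differentiable Bellman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bellman operators of optimal control, turn-based zero-sum games and robust control contain exact maxima and minima. With linear function approximation, their projected Bellman error is non-convex and non-differentiable. Existing finite-time analyses of gradient temporal difference learning avoid this by smoothing the operator, and they keep the iterates bounded by a projection or by assumption. This paper analyzes the unprojected single-sample algorithm for any piecewise linear Bellman operator on a finite state space. We prove that the iterates stay bounded and that, with high probability, the output is within squared distance $\mO(\log^3T/T)$ of the equilibrium set. With diminishing step-sizes the iterates converge almost surely, and the last iterate is within squared distance $\mO(\log^2T/T)$. The exponent of $T$ is optimal. Under the i.i.d.\ setting the same rates hold for Clarke stationarity. Under the Markovian setting we show that Clarke stationarity can fail, and we design a delayed variant that restores it at the same rates. In particular, this settles the convergence rate of Greedy-GQ with the greedy policy, which was left open in \cite{wang2020}.
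\end{abstract}

\section{Introduction}
Value-based reinforcement learning (RL) solves a Bellman equation from samples. When the goal is to make decisions, this equation contains an optimization: a maximum over actions in optimal control, a maximum or a minimum in a turn-based game, and an additional minimum over models in robust control. In large problems the action-value function is approximated by a linear combination of $N$ features. Q-learning may then diverge under off-policy sampling \cite{baird1995}.

Gradient temporal difference (TD) methods \cite{sutton2009} address divergence by descending the mean squared projected Bellman error (MSPBE), with one sample per step and $\mO(N)$ memory. Their control version, Greedy-GQ \cite{maei2010}, was designed for the exact maximum. Its original analysis is asymptotic, uses i.i.d.\ samples, and assumes that the iterates remain bounded.

The finite-time theory that followed concerns a different objective. In \cite{wang2020,xu2021,ma2021,wang2022} the greedy policy is replaced by a smooth one, such as softmax, and in \cite{wang2021robust} the extremum in the robust Bellman operator is replaced by LogSumExp. These bounds blow up as the smoothing is removed. The case of the greedy policy was posed as an open direction in \cite{wang2020}. To our knowledge, neither a convergence rate nor boundedness of the iterates has been proved for it with general features, and the same is true for games and for robust control.

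In this paper, we prove both, for all piecewise linear Bellman operators at once. The squared error is $\mO(1/T)$ up to logarithmic factors, which no algorithm can improve. For comparison, the bounds of \cite{wang2022,wang2021robust} for the smoothed objectives are $\mO(\log T/\sqrt T)$. We need no contraction of the projected operator, no solution of the projected Bellman equation, and no condition on the discount factor.

\subsection{Main Challenges and Contributions}
Our starting point is the key idea of Wang, Zhou and Zou \cite{wang2022}. They bound the tracking error of the fast timescale by the gradient norm of the slow objective, so that the descent of the objective absorbs it and the two step-sizes can have the same order. Their proof expands the objective and the tracked target to second order. Neither expansion exists at a tie between two actions. Moreover, the iterates can oscillate across a tie forever while every gradient they see stays large.

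We recover the idea by attaching a \emph{shadow} to each iterate: a nearby point, moved onto the nearby ties, at which the actions selected by the algorithm are still exactly optimal. The objective decreases with the squared speed of the shadow, and the tracking error is bounded by the same squared speed. The resulting inequality holds along each sample path. Combined with the piecewise quadratic structure of the MSPBE, it gives stability without projection and the fast rate (Theorems \ref{thm:main} and \ref{thm:as}).

The Markovian setting brings a second difficulty. The selected action is a discontinuous function of the parameter, so its correlation with the current sample does not vanish with the step-size. We show that the resulting bias is orthogonal to the motion of the shadow, and hence affects neither stability nor the rate. It can change the limit, however. We give a two-state problem whose MSPBE is a strongly convex quadratic and on which the algorithm stays forever near a point with non-zero gradient (Proposition \ref{prop:trap}). We then show that refreshing the selected actions once every $\alpha^{-1/2}$ steps, where $\alpha$ is the step-size, removes this effect (Theorem \ref{thm:delay}).

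\subsection{Related Work}
We discuss methods with linear function approximation, and the optimization results closest to our proof.

\textbf{Gradient TD methods with smooth operators.} The rate $\mO(\log T/T^{1/3})$ of \cite{wang2020} for the squared gradient norm was improved to $\mO(\log T/\sqrt T)$ in \cite{wang2022}, which is the work closest to ours. Mini-batch and variance-reduced variants with sample complexity $\mO(\epsilon^{-2})$ appear in \cite{xu2021,ma2021}, and smoothed robust policy evaluation in \cite{wang2021robust}. All of them require a Lipschitz gradient.

\textbf{Q-learning with the exact maximum.} Linear Q-learning converges under conditions that tie the behavior policy to the features \cite{melo2008,chen2022}, or under a joint spectral radius condition \cite{leelim2026}. Suitable exploration makes it bounded \cite{meyn2024}, but does not guarantee convergence \cite{mehta2026}. Target network methods reach a regularized solution \cite{zhang2021}, or bound the error up to an approximation term \cite{chen2023}. Zap Q-learning \cite{chen2020zap} uses an $N\times N$ matrix gain. Lee and Yang \cite{leeyang2026} study the piecewise quadratic geometry of the unprojected Bellman residual and the limit points of descent with exact minimum-norm subgradients.

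\textbf{Non-smooth non-convex optimization.} Bounded runs of the stochastic subgradient method on tame functions approach the critical set \cite{davis2020}, and sums of subgradients can create artificial critical points \cite{bolte2021}. For general Lipschitz functions, a randomized method with unbiased gradients finds a $(\delta,\epsilon)$-Goldstein stationary point in $\mO(\delta^{-1}\epsilon^{-3})$ steps \cite{cutkosky2023}. Comparing the iterates with their projections onto smooth strata is an idea of \cite{bianchi2024,lai2025,chzhen2026}. For deterministic bounded runs on semialgebraic functions, it gives the rate $T^{-2/(3r+8)}$, where $r$ is the rank of the stratification \cite{chzhen2026}. Our shadow plays the role of these projections. It comes from a single convex projection, so we pay nothing for switching between strata.

\section{Preliminaries}
\subsection{Markov Decision Process}
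Consider a Markov decision process with finite state and action spaces and discount factor $\gamma\in[0,1]$. A fixed behavior policy generates transitions $o=(s,a,s')$ with rewards $r_o$. Let $\mu$ be their stationary distribution; sums over $o$ range over its support. The learner observes transitions $O_0,O_1,\ldots$. Under the \emph{i.i.d.\ setting} they are independent draws from $\mu$. Under the \emph{Markovian setting} they are the consecutive transitions of one trajectory.

\subsection{Linear Function Approximation}
Let $Q_\theta(s,a)=\phi_{s,a}^\top\theta$ with $\theta\in\R^N$, and write $\phi_o=\phi_{s,a}$. We consider Bellman operators of the form
\begin{align*}
(\mathbf TQ_\theta)(s,a)=\mathbb E[r_O+\gamma V_O(\theta)\mid s,a],
\end{align*}
where each $V_o$ is \emph{piecewise linear}: it is continuous and equals, at each $\theta$, one of finitely many linear functions $g^\top\theta$. The main cases are the following.
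\begin{enumerate}
\item Optimal control: $V_o(\theta)=\max_{a'}Q_\theta(s',a')$.
\item Turn-based zero-sum games: the same, with a minimum in place of the maximum when $s'$ belongs to the opponent.
\item Robust control with contamination level $\varrho\in[0,1]$ \cite{wang2021robust}:
\[V_o(\theta)=(1-\varrho)\max_{a'}Q_\theta(s',a')+\varrho\min_{x}\max_{a'}Q_\theta(x,a').\]
\end{enumerate}

Fix a non-empty finite set $\mathcal N$ of unit vectors, closed under negation, which contains the normalized difference of any two distinct linear pieces of each $V_o$. Remove from $\R^N$ the hyperplanes $\{\xi^\top\theta=0\}$, $\xi\in\mathcal N$. We call the closures of the remaining connected components \emph{cells}. Every $V_o$ is linear on every cell. For a continuous function that is a polynomial on each cell, the Clarke subdifferential $\partial$ at $\theta$ is the convex hull of the gradients at $\theta$ of the polynomials of the cells containing $\theta$ \cite{clarke1990}.

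\subsection{Gradient TD Algorithm}
Define
\begin{align*}
\delta_o(\theta)&=r_o+\gamma V_o(\theta)-\phi_o^\top\theta, & b(\theta)&=\sum_o\mu(o)\delta_o(\theta)\phi_o,\\
C&=\sum_o\mu(o)\phi_o\phi_o^\top, & \omega^*(\theta)&=C^{-1}b(\theta).
\end{align*}
The projected Bellman equation is $b(\theta)=0$, and the MSPBE is $J(\theta)=b(\theta)^\top C^{-1}b(\theta)$. Fix a selection $\hat\phi_o(\theta)\in\partial V_o(\theta)$. In optimal control, this is the feature vector of a greedy action at $s'$. With $o=O_t$, the updates are
\begin{align}
\theta_{t+1}&=\theta_t+\alpha_t\big(\delta_o(\theta_t)\phi_o-\gamma(\phi_o^\top\omega_t)\hat\phi_o(\theta_t)\big),\label{eq:theta}\\
\omega_{t+1}&=\omega_t+\beta_t\big(\delta_o(\theta_t)-\phi_o^\top\omega_t\big)\phi_o.\label{eq:omega}
\end{align}
For optimal control, this is the original Greedy-GQ \cite{maei2010}. With constant step-sizes, Algorithm \ref{alg:1} returns the iterate at the start of the window in which the parameters moved least. This can be computed online with $\mO(N)$ memory.

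\begin{algorithm}[tb]
\caption{Gradient TD with a piecewise linear Bellman operator}\label{alg:1}
\textbf{Input}: $T$, $\alpha$, $\beta$, $\theta_0$, $\omega_0$; set $t_k=k\lceil1/\alpha\rceil$
\begin{algorithmic}
\FOR{each $k\geq0$ with $t_{k+1}\leq T$}
\STATE Apply \eqref{eq:theta} and \eqref{eq:omega} with $\alpha_t=\alpha$, $\beta_t=\beta$ for $t=t_k,\ldots,t_{k+1}-1$
\STATE $d_k\leftarrow\max_{t_k\leq t\leq t_{k+1}}(\|\theta_t-\theta_{t_k}\|+\|\omega_t-\omega_{t_k}\|)$
\ENDFOR
\end{algorithmic}
\textbf{Output}: $\hat\theta=\theta_{t_k}$ for a $k$ with the smallest $d_k$
\end{algorithm}

We use two error measures. The first is the distance to the equilibrium set of the mean dynamics, $\Theta^*=\{\theta:0\in\mathcal D(\theta)\}$, where
\begin{align*}
\mathcal D(\theta)=\Big\{-b(\theta)+\gamma\sum_o\mu(o)\big(\phi_o^\top\omega^*(\theta)\big)g_o:\ g_o\in\partial V_o(\theta)\Big\}.
\end{align*}
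Differentiating $J$ on each cell shows that $\frac12\partial J(\theta)\subseteq\mathcal D(\theta)$, with equality in the interior of a cell. The second measures Clarke stationarity:
\begin{align*}
\Gamma(\theta)=\inf_{u\in\R^N}\big(\|\theta-u\|+\dist(0,\partial J(u))\big).
\end{align*}
It is continuous and vanishes exactly when $0\in\partial J(\theta)$. For an objective with a Lipschitz gradient, it is equivalent to the gradient norm used in \cite{wang2022}.

\section{Finite-Time Error Bound for Gradient TD}
\subsection{Technical Assumptions}
The following assumptions hold throughout.
\begin{assumption}[Non-singular covariance]
The smallest eigenvalue $\lambda$ of $C$ is positive.
\end{assumption}
\begin{assumption}[Normalization]
For all $o$, $\|\phi_o\|\leq1$ and $V_o$ is $1$-Lipschitz.
\end{assumption}
In the three cases above, this follows from $\|\phi_{s,a}\|\leq1$ for all $(s,a)$.
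\begin{assumption}[Irreducibility]
$(O_t)$ is an irreducible Markov chain on the support of $\mu$.
\end{assumption}
This includes the i.i.d.\ setting. The last assumption is used only in statements about Clarke stationarity.
\begin{assumption}[Consistent tie-breaking]\label{ass:tie}
For each $\theta$ there is a cell containing $\theta$ on which, for every $o$, the gradient of $V_o$ is $\hat\phi_o(\theta)$.
\end{assumption}
It can always be met, by taking $\hat\phi_o(\theta)=\lim_{\epsilon\downarrow0}\nabla V_o(\theta+(\epsilon,\epsilon^2,\ldots,\epsilon^N))$. In optimal control, this selects the greedy action with the lexicographically largest feature vector.

\subsection{Finite-time Error Bound and Sample Complexity}
By \emph{the problem} we mean $\gamma$, the rewards, the features, the functions $V_o$ and the transition matrix of $(O_t)$. Let $R_0=1+\|\theta_0\|+\|\omega_0\|$.

\begin{theorem}\label{thm:main}
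Fix $\nu\geq8/\lambda^2$. There are $c_1,c_2,c_3>0$, depending only on the problem and on $\nu$, with the following property. Let $T\geq3$, $p\in(0,1)$ and $\beta=\nu\alpha$, where $\alpha T\geq2$ and $\alpha^{3/2}T\sqrt{\log(T/p)}\leq c_1$. Set
\begin{align*}
\epsilon_T=c_2R_0^4\big(e^{-c_3\alpha T}+\alpha\log(T/p)\big).
\end{align*}
Then, with probability at least $1-p$, all iterates of Algorithm \ref{alg:1} satisfy $\|\theta_t\|+\|\omega_t\|\leq c_2R_0$, and

(a) under both the i.i.d.\ and the Markovian settings, $\dist(\hat\theta,\Theta^*)^2\leq\epsilon_T$;

(b) under the i.i.d.\ setting, $\Gamma(\hat\theta)^2\leq\epsilon_T$.
\end{theorem}

The transient term decays exponentially, so the step-size can be taken close to $1/T$.
\begin{corollary}\label{cor:rate}
Let $\alpha=\log^2T/T$ and $p=1/T$. For all large $T$, Theorem \ref{thm:main} applies with $\epsilon_T=\mO(\log^3T/T)$. Hence $\mO(\epsilon^{-1}\log^3(1/\epsilon))$ samples suffice for squared error $\epsilon$.
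\end{corollary}

With diminishing step-sizes, no output rule is needed.
\begin{theorem}\label{thm:as}
Suppose that $\alpha_t$, $\beta_t$ and $\alpha_t/\beta_t$ are positive and non-increasing, that $\alpha_t/\beta_t\leq\lambda^2/8$ for large $t$, and that
\begin{align*}
\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\to0,\qquad\sum_{t\geq1}\alpha_t\sqrt{\beta_t\log t}<\infty.
\end{align*}
Then, almost surely, the iterates of \eqref{eq:theta}--\eqref{eq:omega} converge to a point $(\theta_\infty,\omega^*(\theta_\infty))$, and

(a) under both settings, $\theta_\infty\in\Theta^*$ and $\dist(\theta_t,\Theta^*)^2=\mO(\beta_t\log t)$;

(b) under the i.i.d.\ setting, $0\in\partial J(\theta_\infty)$ and $\Gamma(\theta_t)^2=\mO(\beta_t\log t)$.

The constants in these two bounds may depend on the sample path.
\end{theorem}
The choice $\alpha_t=\log(t+3)/(t+3)$, $\beta_t=8\alpha_t/\lambda^2$ gives the rate $\mO(\log^2t/t)$. The theorem also covers $\alpha_t=(t+1)^{-a}$ and $\beta_t=(t+1)^{-a'}$ with $0<a'<a<1$ and $a+a'/2>1$, which requires no knowledge of $\lambda$. Both theorems are proved in Appendix \ref{app:A}.

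\subsection{Discussion on Technical Challenges}
We construct a compact convex set $\mathcal K$ with the following property. If $u$ is obtained from $y$ by subtracting its projection onto $\eta\mathcal K$, then $u$ belongs to \emph{every} cell that comes within distance $\eta$ of $y$. The shadow $u_t$ is obtained in this way from a denoised copy of $\theta_t$, with $\eta=\eta_t$ at the noise level.

Consecutive shadows lie in a common cell, on which $J$ is quadratic. Let $v_t=\|u_{t+1}-u_t\|/\alpha_t$ be the speed of the shadow, and let $z_t$ be the denoised tracking error relative to $\omega^*(u_t)$. We prove that
\begin{align}
\tfrac12J(u_{t+1})&\leq\tfrac12J(u_t)-\tfrac12\alpha_tv_t^2+\alpha_t\|z_t\|^2+\mO(\alpha_t\eta_t^2),\label{eq:descent}\\
\|z_{t+1}\|^2&\leq(1-\lambda\beta_t)\|z_t\|^2+\frac{8\alpha_t^2}{\lambda^3\beta_t}v_t^2+\mO(\beta_t\eta_t^2).\label{eq:tracking}
\end{align}
This is the coupling of \cite{wang2022}, with $v_t$ in place of the gradient norm. A weighted sum of the two inequalities gives a Lyapunov function.

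We then show that, over $1/\alpha_t$ steps and up to the noise level, this function decreases by a constant fraction of its distance to a fixed finite set of values. The statement holds on all of $\R^N$, even if $J$ has unbounded level sets. It bounds the total length of the path of the shadow, which gives stability. It also gives the exponential term in Theorem \ref{thm:main}.

\subsection{Discussion on Theoretical Results}
The theorems are sharp in two respects, both shown by examples in Section \ref{sec:examples}. The exponent of $T$ in Corollary \ref{cor:rate} cannot be improved. Also, Theorem \ref{thm:main}(b) is false under the Markovian setting. This differs from the smooth case, where Markovian sampling costs only a logarithmic factor \cite{wang2022}.

\section{Delayed Gradient TD}
\subsection{Algorithm}
The Markovian bias arises at the times when the selection $\hat\phi_o$ changes, so we make these times rare. Define refresh times by $\tau_0=0$ and $\tau_{j+1}=\tau_j+\lceil\alpha_{\tau_j}^{-1/2}\rceil$, and let $\tth_t=\theta_{\tau_j}$ for $\tau_j\leq t<\tau_{j+1}$. The \emph{delayed algorithm} replaces \eqref{eq:theta} by
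\begin{align*}
\theta_{t+1}=\theta_t+\alpha_t\big(\delta_o(\theta_t)\phi_o-\gamma(\phi_o^\top\omega_t)\hat\phi_o(\tth_t)\big),\qquad o=O_t,
\end{align*}
and is otherwise unchanged. The frozen copy resembles a target network \cite{zhang2021,chen2023}, but it does not enter the TD error. Both parameters are still updated at every sample, and the mixing time need not be known.

\subsection{Finite-time Error Bound and Sample Complexity}
\begin{theorem}\label{thm:delay}
For the delayed algorithm, all conclusions of Theorems \ref{thm:main} and \ref{thm:as}, including parts (b), hold under both the i.i.d.\ and the Markovian settings.
\end{theorem}
The proof is in Appendix \ref{app:A}. Thus $\mO(\epsilon^{-1}\log^3(1/\epsilon))$ transitions of one trajectory suffice for $\Gamma(\hat\theta)^2\leq\epsilon$. Under a non-singularity condition, this also solves the projected Bellman equation.

\begin{corollary}\label{cor:solve}
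Suppose that every convex combination of the Jacobians of $b$ on the cells is non-singular. Then $J(\theta)=\mO(\Gamma(\theta)^2)$ uniformly in $\theta$. Hence every bound above on $\Gamma^2$ holds for the MSPBE itself, up to a constant factor.
\end{corollary}
\begin{proof}
Each $g\in\partial J(u)$ equals $2A^\top C^{-1}b(u)$ for such a combination $A$. These matrices form a compact set, so $\|b(u)\|=\mO(\|g\|)$. Finally, $\|b(\theta)\|\leq\|b(u)\|+2\|\theta-u\|$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{A Lower Bound}
Take states $\{0,1\}$, one action, $\phi\equiv1$ and $\gamma=1/2$. From either state, the next state is $1$ with probability $q$, and the reward equals the next state. Then $b(\theta)=q-\theta/2$, $\Theta^*=\{2q\}$ and $\Gamma(\theta)=|\theta-2q|/2$.

We apply the standard two-point argument to $q=\frac12$ and $q=\frac12+\frac1{4\sqrt T}$. The $T$ samples reveal at most $2T$ independent Bernoulli$(q)$ variables. The Kullback--Leibler divergence of the second law from the first is therefore at most $1/2$, and so is their total variation distance, by Pinsker's inequality. Hence, for one of the two problems, any estimator has $\dist(\hat\theta,\Theta^*)^2\geq1/(16T)$ with probability at least $1/4$.

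\subsection{A Markovian Trap}
Take states $\{1,2\}$, $N=1$ and $\gamma=1/2$. The action \emph{stay} keeps the state and has feature $0$ and reward $0$. The action \emph{move} switches the state. It has feature $1/4$ and reward $-8$ in state $1$, and feature $-1/4$ and reward $-12$ in state $2$. The behavior policy chooses each of these two actions with probability $1/2$, so the state chain mixes in one step. Each state has two further actions, with features $1$ and $-1$. The optimal control operator therefore has $V_o(\theta)=|\theta|$, and
\begin{align*}
C=\frac1{32},\qquad b(\theta)=\frac{8-\theta}{32},\qquad J(\theta)=\frac{(8-\theta)^2}{32},\qquad\Gamma(\theta)=\frac{|8-\theta|}{16}.
\end{align*}
\begin{proposition}\label{prop:trap}
Run \eqref{eq:theta}--\eqref{eq:omega} on one trajectory from state $1$, with $\theta_0=0$, $\omega_0=\omega^*(0)=8$ and any constant step-sizes $\alpha,\beta\leq1/20$. Then $|\theta_t|\leq4\alpha$, and hence $\Gamma(\theta_t)>0.48$, for all $t$, on every sample path and for every tie-breaking rule.
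\end{proposition}
The proof is in Appendix \ref{app:B}. Here $0\in\Theta^*$, although $J'(0)=-1/2$. With i.i.d.\ samples, or with the delayed algorithm, our bounds show that the output approaches the solution $\theta=8$.

\section{Discussion}
Our rates are optimal in $T$, up to logarithmic factors, for each fixed problem. Their constants, unlike those of \cite{wang2022}, are not explicit. They involve the angles between the tie hyperplanes, the number of faces of the cells and Hoffman constants, and they may be exponentially large in $N$. The proof uses a finite state space and a fixed behavior policy. Theorem \ref{thm:as} does not cover all square-summable step-sizes. Outside the situation of Corollary \ref{cor:solve}, we guarantee stationarity and not global optimality. Finally, games with simultaneous moves are not included, because the value of a matrix game is not piecewise linear.

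\section{Conclusion}
We showed that gradient TD learning needs neither smoothing nor projection for optimal control, turn-based games and robust control under contamination. The squared error decays as $1/T$ up to logarithmic factors. The proof carries the tracking error argument of \cite{wang2022} over to a shadow of the iterates. It also reveals a Markovian bias that is absent for smooth operators, and that a short delay in action selection removes.

\newpage
\appendices
\section{Analysis for Gradient TD and Its Delayed Variant}\label{app:A}
We analyze the two algorithms together, setting $\tth_t=\theta_t$ for the original one. Let $f=J/2$. Norms are Euclidean or operator norms. Unless stated otherwise, $\mO(x)$ denotes a scalar or vector of norm at most $cx$, where $c$ depends only on the problem. Note that $\lambda\leq\|C\|\leq1$, that $b$ is $2$-Lipschitz, and that $\omega^*$ is $2/\lambda$-Lipschitz.

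\subsection{Geometry of the Cells}
Write $u\preceq\theta$ if, for every $\xi\in\mathcal N$, $\xi^\top u>0$ implies $\xi^\top\theta>0$. This relation is transitive. If $u\preceq\theta$, then every cell containing $\theta$ contains $u$. Consequently,
\begin{align}\label{eq:order}
u\preceq\theta\quad\Longrightarrow\quad\partial V_o(\theta)\subseteq\partial V_o(u)\ \text{ and }\ V_o(u)=g^\top u\ \text{ for all }g\in\partial V_o(\theta).
\end{align}
We call the sets $F(\theta)=\{u:u\preceq\theta\}$ \emph{faces}. They are polyhedral cones, there are finitely many of them, and $b$ is affine on each.

For $\xi\in\mathcal N$, let $\Pi_\xi(x)=x+(1-\xi^\top x)\xi$ be the projection onto $\{x:\xi^\top x=1\}$. A \emph{word} is a finite, possibly empty, composition of these maps. The next fact is known \cite{adw1984,meshulam1996}; we include a proof of the form that we use.

\begin{Lemma}\label{lem:orbit}
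The set $\{W(0):W\text{ is a word}\}$ is bounded.
\end{Lemma}
\begin{proof}
Let $E$ be the span of the normals in a word $W$, and let $A_W$ be its linear part. Then $\|A_W\|\leq1$, $A_W$ preserves $E$ and fixes $E^\perp$ pointwise, and $W(0)\in E$. We show by induction on $d$ that there are $\kappa_d<\infty$ and $\chi_d<1$ with $\|W(0)\|\leq\kappa_d$ and $\|A_W|_E\|\leq\chi_d$ whenever $\dim E\leq d$. Take $\kappa_0=\chi_0=0$.

Let $\dim E=d$. Call $W=\Pi_\xi\circ W'$ a \emph{block} if its normals span $E$ while those of $W'$ span a subspace $E'$ of dimension $d-1$. For a block, $\|W(0)\|\leq\kappa_{d-1}+1$. Write a unit vector $x\in E$ as $x'+x''$ with $x'\in E'$ and $x''\perp E'$. Then $A_{W'}x=A_{W'}x'+x''$. Also $|\xi^\top x''|\geq h\|x''\|$, where $h$ is the smallest positive distance from an element of $\mathcal N$ to the span of a subset of $\mathcal N$. Since $\|A_Wx\|^2=\|A_{W'}x\|^2-(\xi^\top A_{W'}x)^2$,
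\begin{align*}
1-\|A_Wx\|^2\geq(1-\chi_{d-1}^2)\|x'\|^2+\big(h\|x''\|-\|x'\|\big)_+^2.
\end{align*}
The right side has a positive minimum subject to $\|x'\|^2+\|x''\|^2=1$. Hence some $\chi_d\in[\chi_{d-1},1)$ works for all blocks. A word whose normals span $E$ consists of one or more blocks followed by a word with a smaller span. So $\chi_d$ works for it too, and we can take $\kappa_d=(\kappa_{d-1}+1)/(1-\chi_d)+\kappa_{d-1}$.
\end{proof}

Let $\mathcal K$ be the closed convex hull of the set in Lemma \ref{lem:orbit}. It is compact and contains $0$. Given $y\in\R^N$ and $\eta>0$, write $y=u+\eta q$, where $\eta q$ is the projection of $y$ onto $\eta\mathcal K$. We call $u$ the \emph{$\eta$-shadow} of $y$.

\begin{Lemma}\label{lem:shadow}
\textbf{Shadow.} We have $u=y+\mO(\eta)$, $\|u\|\leq\|y\|$, and
\begin{align}\label{eq:normal}
\langle u,q'-q\rangle\leq0\quad\text{for all }q'\in\mathcal K.
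\end{align}
Moreover, $u\preceq\theta$ for every $\theta$ with $\|\theta-y\|\leq\eta$.
\end{Lemma}
\begin{proof}
The first three claims are properties of the projection onto a compact convex set containing $0$. Each $\Pi_\xi$ is affine and preserves the set in Lemma \ref{lem:orbit}, so it preserves $\mathcal K$. Taking $q'=\Pi_\xi(q)$ in \eqref{eq:normal} gives $(1-\xi^\top q)\,\xi^\top u\leq0$. If $\xi^\top u>0$, then $\xi^\top q\geq1$, so $\xi^\top y>\eta$ and $\xi^\top\theta>0$.
\end{proof}

The next lemma follows Robinson's argument for polyhedral multifunctions \cite{robinson1981}. It uses Hoffman's bound \cite{hoffman1952}: the distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times the violation of the system at that point.

\begin{Lemma}\label{lem:eb}
The set $\Theta^*$ is non-empty and closed. There is $\epsilon_0>0$ such that $\dist(u,\Theta^*)=\mO(\|g\|)$ whenever $g\in\mathcal D(u)$ and $\|g\|\leq\epsilon_0$.
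\end{Lemma}
\begin{proof}
The set $b(\R^N)$ is a finite union of polyhedra and hence closed. So $J$ has a minimizer, which is Clarke stationary and belongs to $\Theta^*$.

Fix $\theta$ and signs $\varsigma_o\in\{-1,1\}$, and let $g_{o,j}$ be the vertices of $\partial V_o(\theta)$. Consider the pairs $(u,g)$ with $u\in F(\theta)$ for which there are $x_{o,j}\geq0$ satisfying
\begin{align*}
\sum_jx_{o,j}=\varsigma_o\phi_o^\top\omega^*(u)\ \text{ for all }o,\qquad g=-b(u)+\gamma\sum_o\mu(o)\varsigma_o\sum_jx_{o,j}g_{o,j}.
\end{align*}
They form a polyhedron, because $b$ and $\omega^*$ are affine on $F(\theta)$. Only finitely many polyhedra arise in this way. By \eqref{eq:order} each lies in the graph of $\mathcal D$, and taking $\theta=u$ shows that they cover the graph. In particular $\Theta^*$ is closed. If such a polyhedron misses $\{g=0\}$, its projection onto the $g$ coordinates is a closed set missing $0$, and we exclude it by taking $\epsilon_0$ small. If it meets $\{g=0\}$, Hoffman's bound for the intersection gives the claim.
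\end{proof}

\subsection{Stochastic Bias}
Fix a horizon $T\leq\infty$ and deterministic numbers $\ell_t\geq1$, and let $\sigma_t=\sqrt{\beta_t\ell_t}$. Until the proofs of the theorems, we assume:
\begin{enumerate}
\item[(S1)] $\alpha_t$, $\beta_t$ and $\alpha_t/\beta_t$ are non-increasing, and $\alpha_t/\beta_t\leq\lambda^2/8$;
\item[(S2)] $\alpha_{t+1}\geq(1-\alpha_t/2)\alpha_t$ and $|\sigma_{t+1}-\sigma_t|\leq\alpha_t\sigma_t$;
\item[(S3)] $\sup_t\sigma_t+\sum_{t<T}\alpha_t\sigma_t\leq c_0$.
\end{enumerate}
Here $c_0\leq\lambda/16$ will be fixed in Lemma \ref{lem:stable}, and no $\mO(\cdot)$ constant before that depends on it. These conditions give $\alpha_t\leq\beta_t\leq\sqrt{\beta_t}\leq\sigma_t\leq c_0$ and $\beta_{t+1}\geq(1-\alpha_t/2)\beta_t$.

Let $t_0=0$, and let $t_{k+1}$ be the smallest index for which the window $I_k=\{t_k,\ldots,t_{k+1}-1\}$ has $\sum_{t\in I_k}\alpha_t\geq1$. This sum is at most $2$. For constant step-sizes these are the windows of Algorithm \ref{alg:1}. By (S2), $\alpha_t$ and $\sigma_t$ vary by a bounded factor over $t_k\leq t\leq t_{k+1}$, and the total variation of $\sigma_t$ there is $\mO(\sigma_{t_k})$.

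Fix $R\geq1$. Call an index $n\leq T$ \emph{bounded} if $\|\theta_t\|+\|\omega_t\|\leq R$ for all $t\leq n$. For such $t$,
\begin{align}\label{eq:steps}
\theta_{t+1}-\theta_t=\mO(R\alpha_t),\qquad\omega_{t+1}-\omega_t=\mO(R\beta_t),\qquad\tth_t-\theta_t=\mO(R\sqrt{\alpha_t}).
\end{align}
For the last estimate, note that $\tau_j\leq t<\tau_{j+1}$ implies $t-\tau_j\leq\alpha_{\tau_j}^{-1/2}$, and hence $\alpha_t\geq\alpha_{\tau_j}/2$ by (S2). Define
\begin{align*}
B_t=\gamma\sum_o\mu(o)\phi_o\hat\phi_o(\tth_t)^\top,\qquad\bar G_t=b(\theta_t)-B_t^\top\omega_t,
\end{align*}
so that $\|B_t\|\leq1$. The next lemma combines the Poisson equation method \cite{bmp1990} with the subtraction of an averaged noise sequence, as in \cite{chandak2025}.

\begin{Lemma}\label{lem:noise}
\textbf{Stochastic bias.} There is an event $\mathcal E$ of probability at least $1-\sum_{t\leq T}e^{-2\ell_t}$, and there are sequences $y_t,w_t,\zeta_t$, such that on $\mathcal E$ the following hold for every bounded $n$.

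1) For $t\leq n$, $y_t=\theta_t+\mO(R\sigma_t)$ and $w_t=\omega_t+\mO(R\sigma_t)$. For $t<n$, $\zeta_t$ is orthogonal to $F(\tth_t)\cap F(\tth_{t+1})$, and
\begin{align}
y_{t+1}-y_t&=\alpha_t\big(\bar G_t+\zeta_t+\mO(R\sigma_t)\big),\label{eq:y}\\
w_{t+1}-w_t&=\beta_t\big(b(\theta_t)-C\omega_t+\mO(R\sigma_t)\big).\label{eq:w}
\end{align}

2) If $t_{k+1}\leq n$, then $\sum_{t\in I_k}\alpha_t(\mathbf1\{O_t=o\}-\mu(o))=\mO(\sigma_{t_k})$ for every $o$.

3) If $t_{k+1}\leq n$, and the samples are i.i.d.\ or the delayed algorithm is used, then
\[\theta_{t_{k+1}}-\theta_{t_k}=\sum_{t\in I_k}\alpha_t\bar G_t+\mO(R\sigma_{t_k}).\]
\end{Lemma}
\begin{proof}
Let $P$ be the transition matrix of $(O_t)$. By irreducibility, for each $o$ there is a function $h_o$ with $h_o-Ph_o=\mathbf1\{\cdot=o\}-\mu(o)$. Let $G_t(o)=\delta_o(\theta_t)\phi_o-\gamma(\phi_o^\top\omega_t)\hat\phi_o(\tth_t)$, whose $\mu$-average is $\bar G_t$. Define
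\begin{align*}
U_t&=\sum_oh_o(O_t)G_t(o),\\
m_{t+1}&=\mathbf1\{\|\theta_t\|+\|\omega_t\|\leq R\}\sum_o\big(h_o(O_{t+1})-Ph_o(O_t)\big)G_t(o).
\end{align*}
The $m_{t+1}$ are martingale differences of size $\mO(R)$, and $U_t=\mO(R)$ for $t\leq n$. For $t<n$,
\begin{align*}
G_t(O_t)-\bar G_t=m_{t+1}+U_t-U_{t+1}+\sum_oh_o(O_{t+1})\big(G_{t+1}(o)-G_t(o)\big).
\end{align*}
By \eqref{eq:steps}, the last sum is $\zeta_t+\mO(R\beta_t)$, where
\begin{align*}
\zeta_t=-\gamma\sum_oh_o(O_{t+1})(\phi_o^\top\omega_t)\big(\hat\phi_o(\tth_{t+1})-\hat\phi_o(\tth_t)\big).
\end{align*}
If $x\preceq\tth_t$ and $x\preceq\tth_{t+1}$, then $\hat\phi_o(\tth_{t+1})^\top x=V_o(x)=\hat\phi_o(\tth_t)^\top x$ by \eqref{eq:order}. Hence $\zeta_t^\top x=0$.

Let $M_0=0$, $M_{t+1}=(1-\alpha_t)M_t+\alpha_tm_{t+1}$, and $y_t=\theta_t-M_t+\alpha_tU_t$. Then
\begin{align*}
y_{t+1}-y_t=\alpha_t\big(\bar G_t+\zeta_t+M_t+\mO(R\beta_t)\big)-(\alpha_t-\alpha_{t+1})U_{t+1}.
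\end{align*}
By (S2), the claims on $y_t$ follow once $M_t=\mO(R\sigma_t)$. Now $M_t$ is a combination of $m_1,\ldots,m_t$ with deterministic weights. The sum $S_t$ of the squared weights satisfies $S_{t+1}=(1-\alpha_t)^2S_t+\alpha_t^2$, so $S_t\leq2\alpha_t$ by induction and (S2). The Azuma--Hoeffding inequality, applied to each coordinate, gives $M_t=\mO(R\sqrt{\alpha_t\ell_t})$ outside an event of probability $e^{-2\ell_t}/4$. Constant factors in the probability are absorbed because $\ell_t\geq1$.

The sequence $w_t$ is constructed in the same way, with $\beta_t$ in place of $\alpha_t$ and $(\delta_o(\theta_t)-\phi_o^\top\omega_t)\phi_o$ in place of $G_t(o)$. This function changes by $\mO(R\beta_t)$ in one step, so no term like $\zeta_t$ appears.

The sum in 2) equals
\[\sum_{t\in I_k}\alpha_t\big(h_o(O_{t+1})-Ph_o(O_t)\big)+\sum_{t\in I_k}\alpha_t\big(h_o(O_t)-h_o(O_{t+1})\big).\]
The second part is $\mO(\alpha_{t_k})$ by summation by parts. Since $\sum_{t\in I_k}\alpha_t^2\leq2\alpha_{t_k}$, the first part is $\mO(\sigma_{t_k})$ for all $o$, outside an event of probability $e^{-2\ell_{t_k}}/4$.

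For i.i.d.\ samples, $\mathbf1\{\|\theta_t\|+\|\omega_t\|\leq R\}(G_t(O_t)-\bar G_t)$ is itself a martingale difference, and the same argument gives 3). For the delayed algorithm, $\zeta_t=\mO(R)$, and $\zeta_t=0$ unless $t+1$ is a refresh time. A window has $\mO(1/\alpha_{t_k})$ steps and thus $\mO(\alpha_{t_k}^{-1/2})$ refresh times. So $\sum_{t\in I_k}\alpha_t\zeta_t=\mO(R\sqrt{\alpha_{t_k}})$, and summing \eqref{eq:y} gives 3). A union bound over these four families of events defines $\mathcal E$.
\end{proof}

\subsection{Tracking Error}
From now on we work on $\mathcal E$, and $n$ is a bounded index. Let $\eta_t=cR\sigma_t$. By \eqref{eq:steps} and Lemma \ref{lem:noise}, we can fix $c\geq1$, depending only on the problem, so that $\|\tth_j-y_t\|\leq\eta_t$ whenever $j,t\leq n$ and $|j-t|\leq1$. Write $y_t=u_t+\eta_tq_t$, where $u_t$ is the $\eta_t$-shadow of $y_t$. By Lemma \ref{lem:shadow}, $u_t=\theta_t+\mO(\eta_t)$, and
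\begin{align}\label{eq:common}
u_t,u_{t+1}\in F(\tth_t)\cap F(\tth_{t+1})\qquad(t<n).
\end{align}
Define the tracking error, the speed and the Lyapunov function by
\begin{align*}
z_t=w_t-\omega^*(u_t),\qquad v_t=\frac{\|u_{t+1}-u_t\|}{\alpha_t},\qquad L_t=f(u_t)+\frac{2\alpha_t}{\lambda\beta_t}\|z_t\|^2.
\end{align*}
Let $b_t(x)=b(0)+(B_t-C)x$ and $f_t(x)=\frac12b_t(x)^\top C^{-1}b_t(x)$. The Hessian of $f_t$ has norm at most $4/\lambda$. By \eqref{eq:order}, $b_t=b$ on $F(\tth_t)$. Therefore
\begin{align}\label{eq:ft}
f_t(x)=f(x),\qquad\nabla f_t(x)=-b(x)+B_t^\top\omega^*(x)\qquad\text{for }x\preceq\tth_t.
\end{align}
In particular, $\bar G_t=-\nabla f_t(u_t)-B_t^\top z_t+\mO(\eta_t)$. Since $|\eta_{t+1}-\eta_t|\leq\alpha_t\eta_t$ and $\mathcal K$ is bounded, \eqref{eq:y} becomes
\begin{align}\label{eq:main}
u_{t+1}-u_t+\eta_t(q_{t+1}-q_t)=\alpha_t\big(-\nabla f_t(u_t)-B_t^\top z_t+\zeta_t+\mO(\eta_t)\big).
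\end{align}
Similarly, \eqref{eq:w} becomes $w_{t+1}-w_t=\beta_t(-Cz_t+\mO(\eta_t))$, which gives
\begin{align}\label{eq:z}
\|z_{t+1}\|\leq(1-\lambda\beta_t)\|z_t\|+\frac2\lambda\alpha_tv_t+\mO(\beta_t\eta_t).
\end{align}

\begin{Lemma}\label{lem:descent}
\textbf{Tracking error.} For $t<n$, \eqref{eq:descent} and \eqref{eq:tracking} hold, and
\begin{align*}
L_{t+1}\leq L_t-\frac{\alpha_t}4\big(v_t^2+\|z_t\|^2\big)+\mO(\alpha_t\eta_t^2).
\end{align*}
\end{Lemma}
\begin{proof}
By \eqref{eq:normal}, for any $j,t\leq n$,
\begin{align}\label{eq:mono}
\langle q_j-q_t,u_t\rangle\leq0\leq\langle q_j-q_t,u_j\rangle.
\end{align}
Thus $\langle q_{t+1}-q_t,u_{t+1}-u_t\rangle\geq0$. By \eqref{eq:common}, $\zeta_t$ is orthogonal to $u_{t+1}-u_t$. Taking the inner product of \eqref{eq:main} with $(u_{t+1}-u_t)/\alpha_t$ gives
\begin{align*}
\langle\nabla f_t(u_t),u_{t+1}-u_t\rangle&\leq-\alpha_tv_t^2+\alpha_tv_t\big(\|z_t\|+\mO(\eta_t)\big)\\
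&\leq-\tfrac58\alpha_tv_t^2+\alpha_t\|z_t\|^2+\mO(\alpha_t\eta_t^2).
\end{align*}
By \eqref{eq:common} and \eqref{eq:ft}, $f(u_{t+1})-f(u_t)=f_t(u_{t+1})-f_t(u_t)$. This exceeds the left side by at most $2\alpha_t^2v_t^2/\lambda\leq\alpha_tv_t^2/8$, which proves \eqref{eq:descent}.

Squaring \eqref{eq:z} and using $((1-h)x+x')^2\leq(1-h)x^2+x'^2/h$ with $h=\lambda\beta_t$ gives \eqref{eq:tracking}. Multiply \eqref{eq:tracking} by the non-increasing weight $2\alpha_t/(\lambda\beta_t)$ and add \eqref{eq:descent}. The result is
\[L_{t+1}\leq L_t-\alpha_t\|z_t\|^2-\Big(\frac12-\frac{16\alpha_t^2}{\lambda^4\beta_t^2}\Big)\alpha_tv_t^2+\mO(\alpha_t\eta_t^2),\]
and the bracket is at least $1/4$ by (S1).
\end{proof}

\subsection{Descent over a Window}
For each face $F$, the restriction of $f$ to $F$ extends uniquely to a quadratic $f_F$ on the span of $F$. This quadratic is convex and non-negative, since $b$ is affine on $F$. Diagonalizing its Hessian shows that it attains its minimum and that, on the whole span,
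\begin{align}\label{eq:PL}
f_F(x)-\min f_F=\mO(\|\nabla f_F(x)\|^2).
\end{align}
Let $\mathcal L$ be the finite set of the values $\min f_F$. For a window with $t_{k+1}\leq n$, define $\rho_k>0$ by
\begin{align*}
\rho_k^2=\eta_{t_k}^2+\sum_{t\in I_k}\alpha_t\big(v_t^2+\|z_t\|^2\big).
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_{t\in I_k}\alpha_t(v_t+\|z_t\|+\eta_t)=\mO(\rho_k)$. Hence
\begin{align}\label{eq:window}
\max_{t_k\leq t\leq t_{k+1}}\|\theta_t-\theta_{t_k}\|=\mO(\rho_k),\qquad\sum_{t\in I_k}\alpha_t\|\omega_t-\omega^*(\theta_t)\|=\mO(\rho_k).
\end{align}

\begin{Lemma}\label{lem:level}
Let $e_k=c\eta_{t_k}$ and $\Delta_k=L_{t_k}-L_{t_{k+1}}+e_k^2$, for a sufficiently large $c$ depending only on the problem. If $t_{k+1}\leq n$, then $\rho_k^2\leq4\Delta_k$ and $\dist(L_{t_k},\mathcal L)=\mO(\Delta_k)$.
\end{Lemma}
\begin{proof}
The error terms of Lemma \ref{lem:descent} add up to at most $c'\eta_{t_k}^2$ over the window. Take $c^2=2c'+1$. Summing that lemma over the window gives $\rho_k^2\leq4\Delta_k$ and $c'\eta_{t_k}^2\leq\Delta_k$. Summing it up to $t$, and from $t$ on, gives $L_{t_{k+1}}-c'\eta_{t_k}^2\leq L_t\leq L_{t_k}+c'\eta_{t_k}^2$. Thus
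\begin{align}\label{eq:osc}
|L_t-L_{t_k}|\leq\Delta_k\qquad(t\in I_k).
\end{align}

By \eqref{eq:steps} and \eqref{eq:window}, all $\tth_t$ with $t_k\leq t\leq t_{k+1}$ lie in a ball of radius $\mO(\rho_k)$ around $\theta_{t_k}$. Let $\bar u$ be the shadow of $\theta_{t_k}$ for this radius. For these $t$, we have $\bar u\preceq\tth_t$ and $u_t-\bar u=\mO(\rho_k)$. We show first that $f(\bar u)$ is close to $\mathcal L$, and then that it is close to the average of $f(u_t)$.

Let $F=F(\bar u)$, and let $\Pi_F$ be the orthogonal projection onto its span. For $t\in I_k$, transitivity gives $F\subseteq F(\tth_t)\cap F(\tth_{t+1})$. So $\Pi_F\zeta_t=0$, and $f_t$ coincides with $f_F$ on the span of $F$. It follows that $\Pi_F\nabla f_t(u_t)=\nabla f_F(\bar u)+\mO(\rho_k)$. Apply $\Pi_F$ to \eqref{eq:main} and sum over $I_k$. The left side is $\mO(\rho_k)$, because $\sum_{t\in I_k}\eta_t(q_{t+1}-q_t)=\mO(\eta_{t_k})$ by summation by parts. Hence $\nabla f_F(\bar u)=\mO(\rho_k)$, and \eqref{eq:PL} gives
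\begin{align}\label{eq:level}
\dist(f(\bar u),\mathcal L)=\mO(\rho_k^2).
\end{align}

Next, \eqref{eq:ft} gives $f(u_t)-f(\bar u)=\langle\nabla f_t(u_t),u_t-\bar u\rangle+\mO(\rho_k^2)$. Take the inner product of \eqref{eq:main} with $u_t-\bar u$, which is orthogonal to $\zeta_t$, and sum:
\begin{align}\label{eq:average}
\sum_{t\in I_k}\alpha_t\big(f(u_t)-f(\bar u)\big)=-\sum_{t\in I_k}\eta_t\langle q_{t+1}-q_t,u_t\rangle+\sum_{t\in I_k}\eta_t\langle q_{t+1}-q_t,\bar u\rangle+\mO(\rho_k^2).
\end{align}
By \eqref{eq:mono}, $|\langle q_{t+1}-q_t,u_t\rangle|\leq\langle q_{t+1}-q_t,u_{t+1}-u_t\rangle=\mO(\alpha_tv_t)$. So the first sum on the right is $\mO(\eta_{t_k}\rho_k)$. For the second, let $x_t=\langle q_t-q_{t_k},\bar u\rangle$. It is within $\mO(\rho_k)$ of both $\langle q_t-q_{t_k},u_{t_k}\rangle\leq0$ and $\langle q_t-q_{t_k},u_t\rangle\geq0$. Thus $x_t=\mO(\rho_k)$, and summation by parts gives $\sum_{t\in I_k}\eta_t(x_{t+1}-x_t)=\mO(\eta_{t_k}\rho_k)$.

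The right side of \eqref{eq:average} is therefore $\mO(\rho_k^2)$. Since $0\leq L_t-f(u_t)\leq\|z_t\|^2$, the $\alpha_t$-weighted average of $L_t$ over $I_k$ is $f(\bar u)+\mO(\rho_k^2)$. Together with \eqref{eq:osc} and \eqref{eq:level}, this completes the proof.
\end{proof}

The following scalar lemma is a perturbed form of the error bound and finite length arguments of \cite{luo1993,attouch2013}. Its constants depend only on $c$ and $|\mathcal L|$.

\begin{Lemma}\label{lem:scalar}
Let $c\in(0,1)$, $\Lambda_k\geq0$ and $e_k>0$. Suppose that $\Lambda_{k+1}=\Lambda_k-\Delta_k+e_k^2$ and $\Delta_k\geq c\dist(\Lambda_k,\mathcal L)$ for $0\leq k<K$.

1) We have $\sum_{k<K}\sqrt{\Delta_k}=\mO(\sqrt{\Lambda_0}+\sum_{k<K}e_k)$.

2) If $e_k=e_0$ for all $k$ and $1\leq K<\infty$, then $\min_{k<K}\Delta_k=\mO(e_0^2+\Lambda_0\exp(-c'K))$ for a constant $c'>0$.

3) If $K=\infty$, $\sum_ke_k<\infty$ and $e_{k+1}/e_k\to1$, then $\sup_k\Delta_k/e_k^2<\infty$.
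\end{Lemma}
\begin{proof}
Call $k$ \emph{active} if $\Delta_k>2e_k^2$. In that case $[\Lambda_{k+1},\Lambda_k]$ has length between $\Delta_k/2$ and $\Delta_k$, and $\dist(\cdot,\mathcal L)\leq(1+1/c)\Delta_k$ on it.

1) Let $\Psi(x)=\int_0^x\dist(y,\mathcal L)^{-1/2}dy$. Since $\mathcal L$ is finite, $|\Psi(x)-\Psi(x')|=\mO(\sqrt{|x-x'|})$. An active step decreases $\Psi(\Lambda_k)$ by at least $\sqrt{\Delta_k}/(2\sqrt{1+1/c})$. An inactive step has $\sqrt{\Delta_k}\leq\sqrt2e_k$ and increases $\Psi(\Lambda_k)$ by at most $\mO(e_k)$. Summing over $k$ proves the claim.

2) Let $\Delta=\min_{k<K}\Delta_k$. We may assume $\Delta>2e_0^2$, so that all steps are active. Each then decreases $\int_0^{\Lambda_k}(\Delta+\dist(y,\mathcal L))^{-1}dy$ by at least $1/(4+2/c)$. At $k=0$ this integral is at most $2|\mathcal L|\log(1+\Lambda_0/\Delta)$. Hence $\Delta\leq\Lambda_0/(\exp(c'K)-1)$.

3) By 1), $\sum_k\Delta_k<\infty$. So $\Lambda_k$ converges to some $\Lambda\in\mathcal L$. Let $X_k=\Lambda_k-\Lambda$. For large $k$ we have $\Delta_k\geq c|X_k|$, and hence
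\[X_{k+1}\leq(1-c)X_k+e_k^2,\qquad X_k\geq\frac{X_{k+1}-e_k^2}{1+c}.\]
Since $e_{k+1}/e_k\to1$, the first inequality bounds $X_k/e_k^2$ from above. Iterating the second gives $X_k\geq-\sum_{j\geq0}(1+c)^{-j-1}e_{k+j}^2$, which bounds $X_k/e_k^2$ from below. Finally, $\Delta_k=X_k-X_{k+1}+e_k^2$.
\end{proof}

\subsection{Stability and Stationarity}
\begin{Lemma}\label{lem:stable}
\textbf{Stability.} There are $c_0>0$ and $c_*\geq1$, depending only on the problem, such that for $R=c_*R_0$, on $\mathcal E$, every index $n\leq T$ is bounded and $\sum_{t<T}\alpha_tv_t=\mO(R)$.
\end{Lemma}
\begin{proof}
The index $0$ is bounded. Let $n$ be bounded, and put $R'=R_0+c_0R$. By (S3), $\sup_t\eta_t+\sum_{t<T}\alpha_t\eta_t=\mO(c_0R)$. Thus $\|u_0\|$, $\|z_0\|$ and $\sqrt{L_0}$ are $\mO(R')$.

Apply Lemma \ref{lem:level} and Lemma \ref{lem:scalar}.1, with $\Lambda_k=L_{t_k}$, to the windows completed by time $n$. Since $\sum_ke_k=\mO(\sum_{t<T}\alpha_t\eta_t)$, they contribute $\mO(\sum_k\rho_k)=\mO(R')$ to $\sum_{t<n}\alpha_tv_t$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:descent}, the last, incomplete window contributes at most
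\[\Big(2\sum_{t<n}\alpha_tv_t^2\Big)^{1/2}=\mO\Big(\Big(L_0+\sum_{t<n}\alpha_t\eta_t^2\Big)^{1/2}\Big)=\mO(R').\]
So $\sum_{t<n}\alpha_tv_t$ and $\|u_n\|$ are $\mO(R')$. Unrolling \eqref{eq:z} gives
\[\|z_n\|\leq\|z_0\|+\frac2\lambda\sum_{t<n}\alpha_tv_t+\mO(\sup_t\eta_t)=\mO(R').\]
Hence $\theta_n=u_n+\mO(\eta_n)$ and $\omega_n=\omega^*(u_n)+z_n+\mO(\eta_n)$ are $\mO(R')$. By \eqref{eq:steps}, $\|\theta_{n+1}\|+\|\omega_{n+1}\|\leq c(R_0+c_0R)$, where $c\geq1$ depends on neither $R$ nor $c_0$. With $c_*=2c$ and $c_0=\min\{1/(2c),\lambda/16\}$ this is at most $R$, and the induction continues.
\end{proof}

We fix these values of $c_0$ and $R$.

\begin{Lemma}\label{lem:cert}
On $\mathcal E$, suppose that $t_{k+1}\leq T$, $\epsilon\geq\eta_{t_k}$ and
\begin{align*}
\max_{t_k\leq t\leq t_{k+1}}\|\theta_t-\theta_{t_k}\|\leq\epsilon,\qquad\sum_{t\in I_k}\alpha_t\|\omega_t-\omega^*(\theta_t)\|\leq\epsilon.
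\end{align*}
Then $\dist(\theta_t,\Theta^*)=\mO(R\epsilon)$ for all $t\in I_k$. If the samples are i.i.d.\ or the delayed algorithm is used, then also $\Gamma(\theta_t)=\mO(\epsilon)$.
\end{Lemma}
\begin{proof}
By \eqref{eq:steps} and Lemma \ref{lem:shadow}, there is a shadow $\bar u$ of $\theta_{t_k}$ with $\|\bar u\|\leq R$, $\bar u=\theta_t+\mO(\epsilon)$ and $\bar u\preceq\tth_t$ for all $t\in I_k$. Let $\bar\alpha=\sum_{t\in I_k}\alpha_t$ and $\bar\alpha_o=\sum_{t\in I_k}\alpha_t\mathbf1\{O_t=o\}$. Let $g_o$ be the $\alpha_t$-weighted average of $\hat\phi_o(\tth_t)$ over the times $t\in I_k$ with $O_t=o$. By \eqref{eq:order}, $g_o\in\partial V_o(\bar u)$. If there are no such times, take any $g_o\in\partial V_o(\bar u)$. Summing the updates of $\theta$ gives
\begin{align*}
\theta_{t_{k+1}}-\theta_{t_k}=\sum_o\bar\alpha_o\Big(\delta_o(\bar u)\phi_o-\gamma\big(\phi_o^\top\omega^*(\bar u)\big)g_o\Big)+\mO(\epsilon).
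\end{align*}
By Lemma \ref{lem:noise}.2, replacing $\bar\alpha_o$ by $\bar\alpha\mu(o)$ changes the right side by $\mO(R\sigma_{t_k})=\mO(\epsilon)$. Thus $\mathcal D(\bar u)$ contains a vector $g=\mO(\epsilon)$. If $\|g\|\leq\epsilon_0$, Lemma \ref{lem:eb} gives the first claim. Otherwise $1=\mO(\epsilon)$, and the claim follows from $\dist(\theta_t,\Theta^*)=\mO(R)$.

For the second claim, Lemma \ref{lem:noise}.3 and \eqref{eq:ft} give $\sum_{t\in I_k}\alpha_t\nabla f_t(\bar u)=\mO(\epsilon)$. By Assumption \ref{ass:tie}, $f_t$ equals $f$ on a cell containing $\tth_t$, and this cell contains $\bar u$. So each $\nabla f_t(\bar u)$ belongs to the convex set $\partial f(\bar u)$. Therefore $\dist(0,\partial J(\bar u))=\mO(\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Here constants may also depend on $\nu$. Take $\ell_t=\log(T/p)$, so that $\eta_t=\eta$ is constant and $\eta^2=\mO(R^2\alpha\log(T/p))$. Conditions (S1) and (S2) are immediate. Since $\alpha T\geq2$, (S3) holds for small $c_1$. The event $\mathcal E$ fails with probability at most $(T+1)p^2/T^2\leq p$. On $\mathcal E$, Lemma \ref{lem:stable} bounds the iterates.

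There are $K\geq\max\{1,\alpha T/4\}$ complete windows. By \eqref{eq:window} and $\|w_{t+1}-w_t\|\leq\nu\alpha(\|z_t\|+\mO(\eta))$, we have $d_k=\mO(\rho_k)$. Lemma \ref{lem:level} and Lemma \ref{lem:scalar}.2 now give
\begin{align}\label{eq:dk}
\min_{k<K}d_k^2=\mO\big(\eta^2+R^2e^{-c_3\alpha T}\big).
\end{align}
In any window, $w_{t_{k+1}}-w_{t_k}=\mO(d_k+\eta)$, and $b(\theta_t)-C\omega_t$ varies by $\mO(d_k)$. Summing \eqref{eq:w} over the window shows that $b(\theta_t)-C\omega_t=\mO(d_k+\eta)$ throughout it. The same then holds for $\omega_t-\omega^*(\theta_t)$. So Lemma \ref{lem:cert} applies with $\epsilon=\mO(d_k+\eta)$. For the selected window, \eqref{eq:dk} and $R=c_*R_0$ give (a) and (b). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:as}}
Take $\ell_t=\log t$ for $t\geq3$. The hypotheses give $\alpha_t\to0$, $1/t=o(\alpha_t)$ and
\[0\leq1-\frac{\beta_{t+1}}{\beta_t}\leq1-\frac{\alpha_{t+1}}{\alpha_t}=o(\alpha_t).\]
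Hence $\sum_t\alpha_t=\infty$ and $\sigma_{t+1}/\sigma_t=1+o(\alpha_t)$. So (S1) and (S2) hold from some time on. For windows started at any such time, $\sigma_{t_{k+1}}/\sigma_{t_k}\to1$ and $\sum_k\sigma_{t_k}=\mO(\sum_t\alpha_t\sigma_t)<\infty$. In particular $\sigma_t\to0$. Therefore (S1)--(S3) hold with $T=\infty$ for the run started at any sufficiently large deterministic time $t^\circ$. For the delayed algorithm, take $t^\circ$ to be a refresh time.

Condition on the samples before $t^\circ$, and define $R$ from $(\theta_{t^\circ},\omega_{t^\circ})$. This is allowed because $c_0$ does not depend on the initial point. The event $\mathcal E$ then has conditional probability at least $1-\sum_{t\geq t^\circ}t^{-2}$.

On $\mathcal E$, Lemma \ref{lem:stable} gives $\sum_t\|u_{t+1}-u_t\|<\infty$. Since $\eta_t\to0$, $\theta_t$ converges to some $\theta_\infty$. From \eqref{eq:z}, $\sum_t\beta_t=\infty$ and $\sum_t\alpha_tv_t<\infty$, we get $z_t\to0$, so $\omega_t\to\omega^*(\theta_\infty)$. By Lemma \ref{lem:level} and Lemma \ref{lem:scalar}.3, $\rho_k/\eta_{t_k}$ is bounded. Then \eqref{eq:window} and Lemma \ref{lem:cert} give the rates in (a) and (b). The claims on $\theta_\infty$ follow because $\Theta^*$ is closed and $\Gamma$ is continuous. Letting $t^\circ\to\infty$ shows that these conclusions hold with probability one. \hfill$\square$

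\subsection{Proof of Theorem \ref{thm:delay}}
The two preceding proofs were written for both algorithms. They use the i.i.d.\ setting only through the second claim of Lemma \ref{lem:cert}, which holds for the delayed algorithm under both settings. \hfill$\square$

\section{Analysis for the Markovian Trap}\label{app:B}
We prove Proposition \ref{prop:trap}. The action \emph{stay} changes neither parameter, so the effective updates alternate between a move from state $1$ and a move from state $2$. Let $g$ be the selected subgradient of $|\theta|$. These updates are
\begin{align*}
\text{from state 1:}\quad&\theta\leftarrow\theta+\alpha\big(-2-\tfrac{\omega g}8+\epsilon_1\big),&&\omega\leftarrow\omega+\beta\big(-2-\tfrac\omega{16}+\epsilon_1\big),\\
\text{from state 2:}\quad&\theta\leftarrow\theta+\alpha\big(3+\tfrac{\omega g}8+\epsilon_2\big),&&\omega\leftarrow\omega+\beta\big(3-\tfrac\omega{16}+\epsilon_2\big),
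\end{align*}
where $|\epsilon_i|\leq3|\theta|/16$ for the current $\theta$. We show by induction that $|\theta|\leq2\alpha$ and $|\omega-8|\leq1$ before every move from state $1$. This holds initially.

The first move adds $-2-g$ to $\theta/\alpha$, with an error of at most $1/8+3\alpha/8\leq1/4$. In each of the cases $\theta>0$, $\theta=0$ and $\theta<0$, we have $\theta/\alpha-2-g\in[-3,-1]$. So after this move, $\theta/\alpha\in[-13/4,-3/4]$ and $|\omega-8|\leq1+3\beta$.

The second move therefore has $g=-1$. It adds $2$ to $\theta/\alpha$, with an error of at most $(1+3\beta)/8+39\alpha/64\leq1/4$. So after this move, $|\theta|\leq3\alpha/2$.

Finally, $|\epsilon_1|+|\epsilon_2|\leq\alpha$. If $\omega$ and $\omega'$ are the values before and after the two moves, then
\begin{align*}
|\omega'-8|\leq\Big(1-\frac\beta{16}\Big)^2|\omega-8|+\frac5{32}\beta^2+\alpha\beta\leq1-\beta\Big(\frac1{16}-\frac{5\beta}{32}-\alpha\Big)\leq1,
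\end{align*}
because $\alpha,\beta\leq1/20$. This completes the induction, and $|\theta_t|\leq13\alpha/4$ at all times. \hfill$\square$

\end{document}
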